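# Faster exact optimisation of reject thresholds for the micro F measure, under per-class and shared budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-label classifier that outputs one score per class can be given a reject option through two thresholds per class. We study how fast these thresholds can be chosen to maximise exactly the micro-averaged F measure on $M$ validation samples with $N$ classes, when a budget limits the manual annotation of rejected decisions. Pillai, Fumera and Roli solved a simplified problem, with a separate budget for each class, at a cost of $O(N^2M^3)$. Assuming that the scores have been sorted, we prove three results. First, their problem can be solved deterministically in $O(NM)$ time, which is optimal for computing the maximum. Second, the unsimplified problem, with one budget shared by all classes and different costs for relevant and non-relevant labels, can be solved exactly, with high probability, in expected time $\tilde O(N^{3/2}M^{7/4})$. Here the two costs are fixed positive integers, and the parameter $\beta^2$ of the measure is a fixed positive rational. Third, the shared problem with only four classes is at least as hard as testing whether a binary word is prefix normal.

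*Keywords:* Multi-label classification, Reject option, F measure, (max,+)-convolution

## 1. Introduction

When an automatic annotator of documents or images is too inaccurate to be used alone, it can pass its doubtful decisions to a human operator. The operator's time is limited, so the designer has to decide where it is best spent. Pillai, Fumera and Roli [1] formalised this choice for multi-label problems: accuracy on the decisions that are kept is maximised, subject to a bound on the cost of those that are rejected. For the browsing annotation technique, that cost is $t_p$ for each rejected label that is relevant and $t_n$ for each one that is not.

To obtain an algorithm for the micro-averaged F measure, they used two thresholds per class and made two simplifications. They set $t_p=t_n$, and they replaced the overall budget by one budget per class. Their main theoretical result is that coordinate ascent then reaches the global maximum after evaluating $O(N^2M^3)$ threshold pairs [1, Appendices C and D]. The division of the budget among the classes is left to the user.

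In this paper we reduce the cost of the simplified problem to linear time, for sorted scores, and we remove both simplifications. With a shared budget the classes compete as in a multiple-choice knapsack problem. General tools for that problem lead to running times that are quadratic, or nearly so, in $M$. Our main result is an exact randomised algorithm with exponent $7/4$ in the input size $NM$, for fixed integer costs and fixed rational $\beta^2$. It exploits the fact that each threshold, taken alone, acts on the objective as a scaled integer staircase plus a linear term.

Earlier work is reviewed in Sect. 2, and the two learning problems are stated in Sect. 3. Sect. 4 presents the algorithms and the hardness result, whose proofs are in the appendices. Sect. 5 compares the bounds with earlier ones, and Sect. 6 discusses what remains open.

## 2. Background

### 2.1. Threshold optimisation for the F measure

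Without a reject option, the tuning of one threshold per class was studied by Fan and Lin [2]. An exact algorithm of cost $O(N^2M^2)$ was given in [3], and was extended to rejections in [1]. Nguyen and Hüllermeier [4] consider partial abstention on a single instance with known label probabilities, which is a different problem from fitting thresholds to a data set.

The F measure is a ratio of linear functions of counts. Such a ratio can be maximised through a sequence of linear problems [5], an idea applied to cost-sensitive learning of F measures in [6]. We use the same linearisation. For per-class budgets we combine it with the prune-and-search method of Megiddo [7] and Dyer [8].

### 2.2. Knapsack problems and (max,+)-convolution

**General sequences.** The (max,+)-convolution of two sequences $V$ and $R$ of length $m$ is the sequence $\max_i\{V(i)+R(y-i)\}$. Alman and Vassilevska Williams [9] gave the first truly subquadratic algorithm for it. The best published exponent we know is $1.96013\ldots$, for a randomised algorithm of Zhou that builds on work of Wang; see [10, Sect. 1.1].

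**Structured sequences.** Monotone integer sequences with entries in $\{0,\dots,U\}$ can be convolved in expected time $\tilde O(m\sqrt U)$ [11, 12]. Hajiaghayi, Mittal and Seddighin [13] treat integer sequences that are only partly monotone, or of which one has a small range. These bounds give no direct gain in our setting. An exact solution requires comparisons at a precision of order $1/(NM)$ or finer, and after clearing denominators $U$ can be of order $M^2$ or more.

**Multiple-choice knapsack.** For $r$ classes with weights at most $w$, Pawlewicz [14] obtained time $O(w^4)$ and Vaughn [15] obtained randomised time $\tilde O(w^2\min\{r,w\})$, in addition to reading the input. Processing the items in random order to keep the dynamic-programming tables short is an idea from [16, 17], also used in [15].

## 3. The two learning problems

### 3.1. Decision function, accuracy and cost

**Decision function.** Each of the $M$ samples has a score $s_k$ and a true label for every class $k=1,\dots,N$. Given thresholds $t_k^L\le t_k^H$, class $k$ is declared relevant if $s_k\ge t_k^H$ and non-relevant if $s_k<t_k^L$. Otherwise the decision is rejected. Scores may be tied. We assume that they are sorted within each class; if not, sorting adds $O(NM\log M)$ to our bounds.

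**Computational model.** We write $n=NM$ and use a word RAM with $\Theta(\log n)$-bit words. Throughout, $\beta^2$ is a fixed positive rational and $t_p,t_n$ are fixed positive integers. The times of 1.4 s and 0.2 s used in [1] correspond to $t_p=7$, $t_n=1$. The notation $\tilde O$ hides powers of $\log n$.

**Annotation cost.** It is convenient to describe a threshold by the cost of annotating everything below it. In class $k$, give weight $t_p$ to relevant samples and $t_n$ to the others. The *cut* of a threshold $t$ is the total weight of the samples with $s_k<t$. The cuts form a set $X_k\subseteq\{0,\dots,L_k\}$ of at most $M+1$ integers, where $L_k$ is the total weight of the class. We put $L=M\max\{t_p,t_n\}$, so that $L_k\le L$.

Let $P_k(x)$ be the number of relevant samples below the cut $x$. Then

$$0\le P_k(x')-P_k(x)\le x'-x\qquad\text{for all cuts } x\le x'. \tag{1}$$

A *solution* $\theta$ consists of one pair of cuts $l_k\le h_k$ for each class. The rejections of class $k$ cost exactly $h_k-l_k$.

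**Accuracy.** The counts over non-rejected decisions are

$$FN_k=P_k(l_k),\qquad TP_k=P_k(L_k)-P_k(h_k),\qquad FP_k=\frac{L_k-h_k-t_pTP_k}{t_n}. \tag{2}$$

Put $a_k=(1+\beta^2)TP_k$ and $d_k=a_k+FP_k+\beta^2FN_k$, and let $a$ and $d$ be their sums over the classes. The micro F measure is $F(\theta)=a/d$, with $F(\theta)=0$ when $a=0$.

### 3.2. Budget constraints

For non-negative integer budgets, the two problems are

$$\max_\theta F(\theta)\quad\text{s.t.}\quad h_k-l_k\le B_k,\quad k=1,\dots,N, \tag{3}$$

$$\max_\theta F(\theta)\quad\text{s.t.}\quad \sum_{k=1}^N(h_k-l_k)\le B. \tag{4}$$

Problem (3) with $t_p=t_n=1$ is the one solved in [1, Eq. (15)]. Problem (4) is the original learning problem [1, Eq. (9)] for the two-threshold rule and the exact browsing cost.

The difference can be large. Take $\beta=1$ and unit costs, and write 1 for a relevant label and 0 for a non-relevant one. Let class 1 have labels $1^K0^K1$ in increasing order of score, and let the other classes have no relevant samples. A shared budget $2K$ gives $F=1$. If that budget is divided evenly, at least $K-2K/N$ errors remain in class 1, so $F\le 2/3+o(1)$ as $K,N\to\infty$.

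### 3.3. From a ratio to a sum

Let $F^*$ be the optimum of the problem at hand. We assume that some label is relevant, since otherwise $F$ is identically zero. The solution with all cuts equal to 0 is then feasible and has $F>0$. For $\lambda\ge0$,

$$F(\theta)>\lambda\iff \sum_{k}(a_k-\lambda d_k)>0. \tag{5}$$

We call $a_k-\lambda d_k$ the *gain* of class $k$. By (5), $F^*>\lambda$ exactly when some feasible solution has positive total gain.

## 4. Optimisation algorithms

### 4.1. Optimisation under per-class budgets

Once $h_k$ is fixed, lowering $l_k$ can only remove false negatives. So each class has at most $M+1$ useful pairs. The gain of each pair is a linear function of $\lambda$, and only its value at $\lambda=F^*$ matters. Algorithm 1 uses one test of the form (5) to discard a constant fraction of the remaining pairs.

> **Algorithm 1.** Optimisation for problem (3).
>
> 1. For each $k$ and each $h\in X_k$, find the least $l\in X_k$ with $h-l\le B_k$. Put the entry $e=(l,h)$, with its values $a_e,d_e$ of $a_k,d_k$, in the list of class $k$.
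> 2. While some list has two or more entries:
>    - Arrange the entries of each such list in disjoint couples, leaving at most one over.
>    - From each couple with equal $d$ values, delete the entry with smaller $a$ (either one, if they are equal).
>    - Write every other couple as $(e,e')$ with $d_e>d_{e'}$, and compute $\xi=(a_e-a_{e'})/(d_e-d_{e'})$. If there is no such couple, start the next round.
>    - Let $\lambda$ be a median of the values $\xi$, and test whether $F^*>\lambda$.
>    - If so, delete $e$ from each couple with $\xi\le\lambda$. Otherwise delete $e'$ from each couple with $\xi\ge\lambda$.
> 3. Return the remaining entry of each list.

**Theorem 1.** *For sorted scores, Algorithm 1 solves problem (3) deterministically in $O(NM)$ time. Every deterministic algorithm that computes the optimal value must read at least $N(M-1)$ labels in the worst case.*

The proof, including the implementation of the test, is in Appendix A.

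### 4.2. Optimisation under a shared budget

**Theorem 2.** *Let the scores be sorted, let $t_p,t_n$ be fixed positive integers, and let $\beta^2$ be a fixed positive rational. For any budget $B$, a randomised algorithm returns an exactly optimal solution of problem (4), with probability at least $1-1/n$, in expected time*

$$\tilde O(N^{3/2}M^{7/4}). \tag{6}$$

*Suppose further that (max,+)-convolution of length $m$, with entries that are $O(\log n)$-bit integers or $-\infty$, can be computed in time $\tilde O(m^\rho)$ with error probability at most $1/3$, where $7/4<\rho<2$. Then the same guarantee can also be obtained in expected time*

$$\tilde O(NM^{7/4+\eta}),\qquad \eta=\frac{\rho-7/4}{3-\rho}, \tag{7}$$

*and $7/4+\eta<\rho$.*

Bound (6) is at most $\tilde O(n^{7/4})$, and it does not use a fast general convolution algorithm. The algorithm reported in [10] satisfies the hypothesis of (7) with $\rho=1.9602$, which gives $\tilde O(NM^{1.953})$.

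For fixed $\lambda$ we maintain a table of gains indexed by the budget spent, and add the classes one at a time. Adding a class to a table of length $T$ directly costs $\Theta(TM)$. We reduce this to $\tilde O(TM^{3/4})$ by treating narrow and wide rejection intervals separately.

Narrow intervals, of cost below about $M^{3/4}$, are enumerated. Wide intervals are grouped by a pivot that they contain. Within a group the constraint $l\le h$ holds automatically, so the two thresholds can be added to the table one after the other. Each of them is a scaled integer staircase plus a linear term. In Appendix B we show that such a staircase of width $W$ can be added exactly to an arbitrary table at a cost of $\tilde O(W^{2/3})$ per entry. Appendix C assembles the update of a whole class.

Finally, a random order of the classes keeps the tables short. For $0\le m\le N$ define the *window*

$$J_m=\{y\in\mathbb Z:\ |y-mB/N|\le\Delta_m\},\qquad \Delta_m=L\left\lceil\sqrt{2m\ln(2n)}\right\rceil . \tag{8}$$

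> **Algorithm 2.** Optimisation for problem (4).
>
> 1. Replace $B$ by $\min\{B,NL\}$, and renumber the classes in a uniformly random order. Write $\beta^2=r/q$ with positive integers $r,q$, and put $H=(q+r)n$.
> 2. Set $\lambda^-=0$ and $\lambda^+=1$, and let $\theta$ have all cuts equal to 0.
> 3. While $\lambda^+-\lambda^-\ge H^{-2}$:
>    - Set $\lambda=(\lambda^-+\lambda^+)/2$, and start from the table $V(0)=0$ on $J_0=\{0\}$.
>    - For $k=1,\dots,N$, add class $k$ to $V$ as in Appendix C, and keep the entries in $J_k$.
>    - If $V(B)>0$, replace $\theta$ by a solution attaining $V(B)$ and set $\lambda^-=\lambda$. Otherwise set $\lambda^+=\lambda$.
> 4. Return $\theta$.

Appendix D proves that Algorithm 2 attains (6), and describes the variant that attains (7).

### 4.3. An obstacle to linear time under a shared budget

A binary word is *prefix normal* if none of its factors has more ones than its prefix of the same length. Fici and Lipták [18] asked how fast this can be tested. The best published bound we know for words of length $m$ is $\tilde O(m^{3/2})$, which follows from [11].

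**Theorem 3.** *Testing whether a binary word of length $m$ is prefix normal reduces in $O(m)$ time to one instance of problem (4) with $N=4$, $M=19m$, $\beta=t_p=t_n=1$ and distinct, sorted scores.*

The proof is in Appendix E. An $O(n^{3/2-\varepsilon})$ algorithm for (4), with $0<\varepsilon\le1/2$, would therefore give the same exponent for prefix normality.

## 5. Comparison with earlier bounds

| Budget | Method | Cost |
|---|---|---|
| Per class | Coordinate ascent [1] | $O(N^2M^3)$ |
| Per class | Theorem 1 | $O(NM)$ |
| Shared | Linearisation, direct tabulation and [15] | $\tilde O(NM^2)$ |
| Shared | Tabulation step alone, with the convolution in [10] | $\tilde O(NM^{1.9602})$ |
| Shared | Theorem 2 | $\tilde O(\min\{N^{3/2}M^{7/4},\,NM^{1.953}\})$ |

*Table 1: Cost of exact optimisation under the assumptions of Sect. 3.1. The last three rows are randomised.*

We know of no earlier algorithm designed for problem (4). The third and fourth rows of Table 1 show what existing tools give. In that approach one fixes $\lambda$, tabulates for each class the best gain at each cost, and solves the resulting multiple-choice knapsack problem. The tabulation is one convolution of length $\Theta(M)$ per class. For every $N$, the bound of Theorem 2 is smaller than the bound for this step alone, by a positive power of $M$.

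These comparisons concern worst-case asymptotic cost. We have not run experiments.

## 6. Discussion and contributions

This work makes three contributions, under the assumptions of Sect. 3.1. (i) It determines the deterministic complexity of computing the optimum of the problem solved in [1]. (ii) It solves the original problem of [1] for two-threshold rules and the browsing cost, exactly and with high probability, with exponent $7/4$ in the input size. (iii) It gives evidence, by a reduction, that sharing the budget makes the problem harder.

The first result applies classical prune-and-search [7, 8] after the lower threshold has been eliminated. The second borrows several devices. Counting modulo a random prime and removing false hits is due to Chi, Duan, Xie and Zhang [11]. Sorting indices into groups and scanning the first successful group is the usual method for minimum-witness problems; see [13]. Running extrema are used in a similar way in [12, 13], and the random order comes from [16, 17]. To our knowledge, the exact staircase update of a non-integer table (Property 3) and the resulting class update (Property 4) are new.

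Several questions remain open. Theorem 3 is a reduction and not an unconditional lower bound, and it leaves a gap between the exponents $3/2$ and $7/4$. We also do not know whether the factor $N^{3/2}$ in (6) can be replaced by $N$, or whether (6) can be attained deterministically.

## Appendix A. Per-class budgets: proof of Theorem 1

**Correctness.** Every choice of one entry from each list is feasible. We show that some such choice is optimal at all times.

Replacing $l_k$ by the least feasible value for the given $h_k$ leaves $a$ unchanged and does not increase $d$. So the claim holds after step 1.

While the claim holds, the test $F^*>\lambda$ can be decided from the current lists. For $\lambda<0$ the answer is yes. For $\lambda\ge0$, by (5), the answer is yes exactly when the maxima of $a_e-\lambda d_e$ over the lists have a positive sum.

The couples are disjoint, so the deletions can be justified one at a time. If a couple has equal $d$ values, substituting the retained entry for the deleted one does not decrease $F$. For any other couple,

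$$(a_e-F^*d_e)-(a_{e'}-F^*d_{e'})=(d_e-d_{e'})(\xi-F^*).$$

An optimal solution has $a-F^*d=0$ and $d>0$. There are two cases.

- If $e$ is deleted, then $\xi\le\lambda<F^*$. Replacing $e$ by $e'$ in an optimal solution would give $a-F^*d>0$, contradicting (5). So no optimal solution uses $e$.
- If $e'$ is deleted, then $\xi\ge\lambda\ge F^*$. Replacing $e'$ by $e$ in an optimal solution increases $d$ and gives $a\ge F^*d>0$. The new solution is optimal too.

**Cost.** In step 1 the least feasible $l$ is non-decreasing in $h$, so one scan per class suffices. Lists with a single entry are set aside, and we keep only their total $a$ and $d$ for the test.

Suppose the other lists contain $m$ entries in all. With linear-time median selection, a round costs $O(m)$. It forms at least $m/3$ couples and deletes an entry from at least half of them. So the next round has at most $5m/6$ entries, and the total cost is $O(NM)$.

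**Lower bound.** Take zero budgets and distinct scores, and let all labels be relevant. Then $F^*=1$. Making any one label non-relevant, other than the lowest-scored one of its class, gives $F^*<1$. All these $N(M-1)$ labels must therefore be read. ∎

## Appendix B. Adding a staircase to a table

We prove three properties, each of which uses the previous one. The algorithms of this appendix and the next are always correct; only their running times are random. Intervals consist of integers. All numbers are rationals of $O(\log n)$ bits, as is verified for our application in Appendix D.

In the first two properties, $J$ is an interval of $m\le\Lambda$ integers, and

$$A:J\to\{0,\dots,\Lambda\},\qquad R:\{0,\dots,m-1\}\to\{0,\dots,\Lambda\}$$

are non-decreasing.

**Property 1.** *Let $C:J\to\{0,\dots,2\Lambda+2\}$ be arbitrary, and let $J$ be partitioned into $g$ groups. The counts*

$$\nu_\Gamma(y)=\#\{i\in\Gamma:\ i\le y,\ A(i)+R(y-i)=C(y)\},$$

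*for all groups $\Gamma$ and all $y\in J$, can be computed in expected time $\tilde O(m(g\Lambda^{1/3}+\Lambda^{2/3}))$.*

**Property 2.** *For any $f:J\to[0,1)$, the values*

$$\max_{i\in J,\ i\le y}\{A(i)+f(i)+R(y-i)\},\qquad y\in J,$$

*can be computed in expected time $\tilde O(m\Lambda^{2/3})$.*

**Property 3.** *Let $V$ be any table on an interval $J$ of $T$ integers, with entries $-\infty$ allowed. Let $W\ge1$ be an integer, let $0\in X\subseteq\{0,\dots,W\}$, and let $R:X\to\{0,\dots,W\}$ be non-decreasing. For $\sigma>0$ and $\tau\ge0$, the table*

$$U(y)=\max\{V(i)+\sigma R(x)-\tau x:\ i\in J,\ x\in X,\ i+x\le y\},\qquad y\in J,$$

*can be computed in expected time $\tilde O(TW^{2/3}+W)$.*

### Proof of Property 1

Put $Q=\lceil\Lambda^{1/3}\rceil+1$ and choose a uniformly random prime $p\in[Q,2Q]$. Write

$$D_y(i)=A(i)+R(y-i)-C(y).$$

For each group $\Gamma$, multiply the integer polynomials

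$$\sum_{i\in\Gamma}z_1^{\,i-\min J}z_2^{\,A(i)\bmod p}
\qquad\text{and}\qquad
\sum_{x=0}^{m-1}z_1^{\,x}z_2^{\,R(x)\bmod p}.$$

Fast multiplication takes time $\tilde O(mp)$. For every $y$, the product gives the number of $i\in\Gamma$ with $i\le y$ and $D_y(i)\equiv0\pmod p$. It remains to list the *false hits*, for which $D_y(i)$ is a non-zero multiple of $p$, and to subtract each from the count of its group.

Fix $y$, and consider the indices $i\in J$ with $i\le y$. The integer function

$$\psi(i)=i+A(i)-R(y-i)$$

is strictly increasing and varies by at most $3\Lambda$. Since $A$ and $R$ are non-decreasing,

$$|D_y(i')-D_y(i)|\le\psi(i')-\psi(i)\qquad\text{for } i\le i'. \tag{B.1}$$

Let $\delta(i)\le p$ be the distance from $D_y(i)$ to the nearest non-zero multiple of $p$. We walk through the indices, starting at $\min J$. At index $i$ we report a false hit if $\delta(i)=0$. We then move, by binary search, to the first $i'$ with

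$$\psi(i')\ge\psi(i)+\max\{\delta(i),1\},$$

and stop if there is none. If $\delta(i)\le1$, no index is skipped. Otherwise, by (B.1), the value of $D_y$ at a skipped index is at distance less than $\delta(i)$ from $D_y(i)$. So every false hit is reported, exactly once.

We now bound the length of the walk. Say that a visited index has *level* $j$ if $2^j\le\max\{\delta(i),1\}<2^{j+1}$. Only levels with $2^j\le2Q$ occur. For a fixed level $j$, divide the range of $\psi$ into $O(\Lambda/2^j)$ cells of $2^j$ consecutive integers. Each cell contains the $\psi$ value of at most one visited index of level $j$.

Suppose a cell contains one, and let $i_0$ be the first index whose $\psi$ value is in that cell. By (B.1), a non-zero multiple of $p$ lies at distance less than $3\cdot2^j$ from $D_y(i_0)$. The index $i_0$ does not depend on $p$. Hence $p$ divides one of at most $6\cdot2^j$ fixed non-zero integers of magnitude $O(\Lambda)$.

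Each of these integers has $O(\log(2\Lambda))$ prime factors, while $[Q,2Q]$ contains $\Omega(Q/\log Q)$ primes. The event therefore has probability $\tilde O(2^j/Q)$. Summing over cells and levels, the expected length of the walk is $\tilde O(\Lambda/Q)$. The total expected cost is $\tilde O(gmQ+m\Lambda/Q)$, as claimed. ∎

### Proof of Property 2

We first ignore $f$. Put

$$C_j(y)=\max_{i\in J,\ i\le y}\left\{\lfloor A(i)/2^j\rfloor+\lfloor R(y-i)/2^j\rfloor\right\}.$$

Then $C_j=0$ when $2^j>\Lambda$, and $2C_{j+1}\le C_j\le2C_{j+1}+2$. Given $C_{j+1}$, apply Property 1 to the rounded sequences, with one group and with each of the targets $2C_{j+1}+1$ and $2C_{j+1}+2$. This determines $C_j$. Thus $C_0$ is obtained in expected time $\tilde O(m\Lambda^{2/3})$.

Since $0\le f<1$, the required maximum at $y$ is attained by an index with largest $f(i)$ among those satisfying $A(i)+R(y-i)=C_0(y)$. Sort $J$ by decreasing $f$, and divide the sorted list into at most $\lceil\Lambda^{1/3}\rceil$ consecutive groups of $O(\Lambda^{2/3})$ indices each. Apply Property 1 with these groups and the target $C_0$. For each $y$, scan the first group with $\nu_\Gamma(y)>0$. Both the counting and the scans cost $\tilde O(m\Lambda^{2/3})$. ∎

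### Proof of Property 3

Replacing $V(i)$ by its running maximum $\max_{i'\le i}V(i')$ does not change $U$. On the initial part of $J$ where this maximum is $-\infty$, so is $U$, and we remove that part. Hence we may assume that $V$ is finite and non-decreasing.

For any integer $x\ge0$, let $\bar x$ be the largest element of $X$ not exceeding $x$, and extend $R$ by $R(x)=R(\bar x)$. Then

$$U(y)=\max_{i\in J,\ i\le y}\{V(i)+\sigma R(y-i)-\tau(y-i)\}. \tag{B.2}$$

Indeed, a term $(i,x)$ in the definition of $U(y)$ is at most the term with index $y-x$ in (B.2), because $V$ is non-decreasing. Conversely, the term with index $i$ in (B.2) is at most the term $(i,\overline{y-i})$ in the definition, because $\tau\ge0$.

With $S(i)=(V(i)+\tau i)/\sigma$, Eq. (B.2) becomes

$$\frac{U(y)+\tau y}{\sigma}=\max_{i\in J,\ i\le y}\{S(i)+R(y-i)\}. \tag{B.3}$$

As $R$ is non-decreasing, replacing $S$ by its running maximum does not change the right-hand side. We do so, and write $S=A+f$ with $A=\lfloor S\rfloor$.

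Let $i$ be the largest maximiser in (B.3) for a given $y$. Then $y-i\le W$, since otherwise $R(y-i-1)=R(y-i)$ and $i+1$ would be a maximiser too. Comparison with the index $y$ gives $S(i)+W\ge S(y)$, so $A(y)-A(i)\le W$. The strictly increasing function $\varphi(i)=i+A(i)$ therefore satisfies

$$0\le\varphi(y)-\varphi(i)\le2W.$$

Divide $J$ into blocks according to the value of $\lfloor\varphi/(2W)\rfloor$. If $y$ is in block $b$, then $i$ is in block $b$ or $b-1$. The union of these two blocks is an interval of at most $4W$ indices, on which $A$ varies by at most $4W$.

For each non-empty block $b$, subtract from $A$ its minimum on this union, and apply Property 2 to the union with $\Lambda=4W$. Adding the minimum back gives (B.3) for all $y$ in block $b$. Every index belongs to at most two unions, so these calls cost $\tilde O(TW^{2/3})$ in total. Extending $R$ costs $O(W)$. ∎

## Appendix C. Adding a class to a table

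Fix $\lambda\in(0,1)$ and a class $k$. The gain of a pair $(l,h)$ is $u(h)+v(l)$, where

$$u(h)=(1-\lambda)(1+\beta^2)TP_k-\lambda FP_k,\qquad v(l)=-\lambda\beta^2P_k(l).$$

**Property 4.** *Let $V$ be a table on an interval $J$ of $T\ge L$ integers, with entries $-\infty$ allowed. The table*

$$V'(y)=\max\{V(i)+u(h)+v(l):\ i\in J,\ \ l,h\in X_k,\ \ l\le h,\ \ i+h-l\le y\},\qquad y\in J,$$

*can be computed in expected time $\tilde O(TL^{3/4})$. A maximising triple $(i,l,h)$ for any one finite entry can be recovered within the same bound.*

### Proof of Property 4

We may again replace $V$ by its running maximum, remembering where each maximum is attained. Put $W_0=\lceil L^{3/4}\rceil$.

**Each threshold is a staircase.** For cuts $l_0-x\le l_0$,

$$v(l_0-x)-v(l_0)=\lambda\beta^2R^-(x),\qquad R^-(x)=P_k(l_0)-P_k(l_0-x). \tag{C.1}$$

By (2), we have $u(h)=\sigma\,TP_k+(\lambda/t_n)(h-L_k)$, where

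$$\sigma=(1-\lambda)(1+\beta^2)+\lambda t_p/t_n>0.$$

Put $\tau=\sigma-\lambda/t_n$, which is non-negative because $t_p\ge1$. For cuts $h_0\le h_0+x$,

$$u(h_0+x)-u(h_0)=\sigma R^+(x)-\tau x,\qquad R^+(x)=x-P_k(h_0+x)+P_k(h_0). \tag{C.2}$$

By (1), both $R^-(x)$ and $R^+(x)$ are integers in $[0,x]$, and both are non-decreasing in $x$. So (C.1) and (C.2) have the form required by Property 3.

**Narrow pairs.** For every cost $c<W_0$, find the best pair with $h-l=c$, if there is one, by enumeration. This takes time $O(LW_0)$. Trying each of these costs at each $y\in J$ takes time $O(TW_0)$.

**Wide pairs.** Let $w$ range over the values $W_0,2W_0,4W_0,\dots$ that are at most $L$. For each $w$, let the pivot $z$ range over the multiples of $w$ in $[0,L]$, and put

$$X^-=X_k\cap[z-2w,z],\qquad X^+=X_k\cap[z,z+2w].$$

Every pair $(l,h)\in X^-\times X^+$ satisfies $l\le h$. Every pair with $h-l\ge W_0$ lies in one of these products. To see this, choose $w$ with $w\le h-l<2w$, and take for $z$ a multiple of $w$ in $[l,h]$.

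For a non-empty product, let $l_0=\max X^-$ and $h_0=\min X^+$. Two applications of Property 3 with $W=2w$, using (C.1) and then (C.2), compute on $J$ the tables

$$U_1(y)=\max\{V(i)+v(l):\ i\in J,\ l\in X^-,\ i+l_0-l\le y\},$$

$$U_2(y)=\max\{U_1(i)+u(h):\ i\in J,\ h\in X^+,\ i+h-h_0\le y\}.$$

The best contribution of this product to $V'(y)$ is $U_2(y-h_0+l_0)$, read as $-\infty$ if the argument lies below $J$. This follows from

$$h-l=(l_0-l)+(h_0-l_0)+(h-h_0).$$

Restricting the intermediate tables to $J$ loses nothing. The three summands are non-negative, so for an admissible triple all intermediate indices lie between $i$ and $y$.

**Cost.** We obtain $V'$ as the entrywise maximum of the narrow and wide contributions. There are at most $2L/w$ pivots for each $w$, and $w\le T$. The expected cost is therefore

$$O(TW_0)+\sum_w\frac{L}{w}\,\tilde O(Tw^{2/3})=\tilde O\bigl(TW_0+TLW_0^{-1/3}\bigr)=\tilde O(TL^{3/4}).$$

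To recover a triple, record which contribution attains each entry, and keep the tables $U_1$. For a narrow contribution the pair is stored. For a wide one, scan $X^+$ against the non-decreasing table $U_1$ to find $h$, and then scan $X^-$ against $V$ to find $l$ and $i$. ∎

## Appendix D. Shared budget: proof of Theorem 2

**The random order.** No solution costs more than $NL$, so we may assume $B\le NL$. Fix an optimal solution $\theta^*$, with cuts $l_k^*\le h_k^*$, before the order is drawn. Choose integers $b_k$ with

$$h_k^*-l_k^*\le b_k\le L,\qquad\sum_kb_k=B.$$

A *segment* is a set $I$ of classes in consecutive positions of the random order. Write $b(I)=\sum_{k\in I}b_k$, and call the order *good* if $b(I)\in J_{|I|}$ for every segment $I$.

We use Hoeffding's inequality for sampling without replacement [19, Theorem 2 and Sect. 6]. It states that a sum of $m$ draws from a population in $[0,L]$ deviates from its mean by at least $t$ with probability at most $2\exp(-2t^2/(mL^2))$.

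For a fixed set of $m\ge1$ positions, the mean of $b(I)$ is $mB/N$. By (8), the probability that $b(I)\notin J_m$ is at most $2(2n)^{-4}$. There are at most $n^2$ non-empty segments, so the order is good with probability at least $1-1/(8n^2)$. This event does not depend on $\lambda$.

**The tables.** Fix $\lambda\in(0,1)$. For certain segments $I$ we build a table $V_I$ on $J_{|I|}$ with two properties.

1. Every finite entry $V_I(y)$ is the total gain of some choice of pairs for the classes in $I$, of total cost at most $y$.
2. If the order is good, then $V_I(b(I))$ is at least the total gain of $\theta^*$ on $I$.

Both hold for the empty segment, with $V_\emptyset(0)=0$. To extend a segment $I$ of $m$ classes by the next class $k$, pad $V_I$ with $-\infty$ to the smallest interval containing $J_m\cup J_{m+1}$. This interval has at least $L$ and at most $O(\Delta_{m+1})$ elements. Apply Property 4 and restrict the result to $J_{m+1}$.

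The first property is preserved by the definition of $V'$. For the second, the triple $(b(I),l_k^*,h_k^*)$ is admissible at the index $b(I)+b_k$, which lies in $J_{m+1}$ when the order is good.

**Correctness.** Let $V$ be the table for all $N$ classes. If $V(B)>0$, tracing back through the updates gives a feasible solution with $F>\lambda$, by the first property and (5). If the order is good and $F^*>\lambda$, then $\theta^*$ has positive gain, so $V(B)>0$ by the second property. For a good order, the test in Algorithm 2 is therefore correct at every $\lambda$, and the algorithm maintains

$$\lambda^-<F(\theta)\le F^*\le\lambda^+.$$

Every positive value of $F$ is a ratio of the integers $qa$ and $qd$, and

$$qd=\sum_k\bigl((q+r)TP_k+qFP_k+rFN_k\bigr)\le H.$$

Distinct values of $F$ thus differ by at least $H^{-2}$. At termination $\lambda^+-\lambda^-<H^{-2}$, so $F(\theta)=F^*$.

**Proof of (6).** There are $O(\log n)$ values of $\lambda$. Each is a multiple of $2^{-j}$ for some $j=O(\log n)$. All gains, finite table entries and staircase coefficients are then multiples of $1/(qt_n2^j)$, of magnitude polynomial in $n$. So all numbers in Appendices B and C have $O(\log n)$ bits.

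For each $\lambda$ we perform $N$ updates on tables of length $\tilde O(L\sqrt N)$. By Property 4, and since $L=O(M)$, the expected time is $\tilde O(N^{3/2}M^{7/4})$.

**Proof of (7).** Put $s=\lceil M^{2\eta}\rceil$. If $N\le s$, bound (6) already implies (7). Otherwise divide the random order into $\lceil N/s\rceil$ segments of at most $s$ classes. Build the table of each segment as above, starting from the empty one. The total expected cost is $\tilde O(Ns^{1/2}M^{7/4})$.

Then merge adjacent segments along a balanced binary tree, using

$$V_{I\cup I'}(y)=\max_{y_1+y_2=y}\{V_I(y_1)+V_{I'}(y_2)\},\qquad y\in J_{|I|+|I'|}.$$

The first table property is preserved because gains and costs add. The second follows by taking $y_1=b(I)$ and $y_2=b(I')$. A maximising split for one entry is found by a scan, so the correctness argument is unchanged.

After clearing denominators, each merge is one call to the assumed convolution algorithm. There are $O(N\log n)$ calls in all. We repeat each of them $O(\log n)$ times and take the majority answer, so that all are correct with probability at least $1-1/(2n)$. The total failure probability is then at most $1/n$.

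At level $j$ of the tree there are $O(N/(2^js))$ merges, of length $\tilde O(M\sqrt{2^js})$. Since $\rho<2$, all levels together cost $\tilde O(Ns^{\rho/2-1}M^\rho)$. By the choice of $\eta$,

$$\rho+\eta(\rho-2)=7/4+\eta,$$

so both phases cost $\tilde O(NM^{7/4+\eta})$. The same identity shows that $7/4+\eta<\rho$. ∎

## Appendix E. Reduction from prefix normality: proof of Theorem 3

Let $\omega$ be a binary word of length $m\ge1$, and let $Z(i)$ be the number of zeros among its first $i$ letters. The factor of length $i$ that starts after position $j$ has $Z(i+j)-Z(j)$ zeros. Put

$$\mu=\max\{Z(i)+Z(j)-Z(i+j):\ i,j\ge0,\ i+j\le m\}\ge0.$$

Then $\omega$ is prefix normal exactly when $\mu=0$.

**Construction.** Let $\bar\omega$ be the complement of $\omega$, and put $K=9m$, $M=2K+m$ and $B=6K+m$. We list the labels of each class in *decreasing* order of score:

- classes 1 and 2 have labels $0^K1^K\bar\omega$;
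- class 3 has labels $0^K1^K$ followed by the reversal of $\bar\omega$;
- class 4 has labels $1^M$.

Let $TP$ be the total number of true positives, and $E$ the total number of false positives and false negatives. For $TP>0$, the measure $F=2TP/(2TP+E)$ is a decreasing function of $E/TP$.

Call a solution *standard* if it has the following form, for non-negative integers with $i_1+i_2+i_3=m$. It declares all of class 4 relevant. In each class $k\le3$ it rejects the first $2K+i_k$ decisions and declares the rest non-relevant. A standard solution costs exactly $B$ and has

$$TP=M,\qquad E=2Z(m)-\bigl(Z(i_1)+Z(i_2)-Z(i_1+i_2)\bigr). \tag{E.1}$$

**Some optimal solution is standard.** The choice $i_1=i_2=0$ gives $E/TP\le2m/M$. Since $TP\le4M$ for every solution, an optimal solution has $E\le8m<K$.

Take an optimal solution. Suppose that in class $k\le3$ it declares the first $j_k$ samples relevant and rejects the next $r_k$. Since $E<K$, we have $j_k<K$. These $j_k$ decisions are all false positives, and so $TP\le M$. We modify the solution in four steps, none of which increases $E$, decreases $TP$ or violates the budget.

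1. Declare all of class 4 relevant.
2. In each class $k\le3$, reject the first $r_k$ decisions and declare the rest non-relevant. This removes $j_k$ false positives and adds at most $j_k$ false negatives. Now $E<K$ forces $r_k>K$.
3. Increase the $r_k$ until their sum is $B$, which is possible since $B\le3M$.
4. While some $r_k<2K$, there is another class with $r_{k'}>2K$. Move one rejection from class $k'$ to class $k$. This removes a false negative from class $k$ and adds at most one to class $k'$.

The result is a standard optimal solution. By (E.1),

$$F^*=\frac{2M}{2M+2Z(m)-\mu}.$$

Hence $\omega$ is prefix normal if and only if $F^*=M/(M+Z(m))$. Both the construction and this comparison take $O(m)$ time. ∎
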